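\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\DFA}{\mathsf{DFA}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\df}{\operatorname{df}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Robustness Thresholds for Learning Branching Programs\\
and Finite Automata against Evasion Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourdeau, Kanade, Kwiatkowska and Worrell proved that, under log-Lipschitz
distributions, polynomially many examples suffice to learn decision lists
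against an adversary who flips $\log n$ bits of each test point. A
1-decision list can be evaluated in one pass with one bit of memory. We
determine how much of their guarantee survives when the classifier has more
memory. Our first result gives, up to a constant factor, the largest budget
that can be tolerated for ordered read-once branching programs of every width
$4\le w\le n$. This budget is $\log n/\log\log n$ at constant width and falls
to $\sqrt{\log n}$ at width $\sqrt{\log n}$. It stays there until the width
reaches $2^{\sqrt{\log n}}$, and is $\log n/\log w$ from then on. Our second
result shows that, for finite automata, the answer depends on the
distribution. With $\log^6 n$ states the tolerable budget is
$\log n/\log\log n$ under the uniform distribution, but only $\sqrt{\log n}$
once independent input bits may have an arbitrarily small constant bias. The
lower bounds come from explicit examples, which we prove optimal by means of
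new isoperimetric inequalities.
\end{abstract}

\section{Introduction}

In an evasion attack, an adversary modifies a test point so that a trained
classifier gets it wrong. We consider inputs in $\{0,1\}^n$ and an adversary
with a \emph{budget} of $\rho$ bit flips. The attack succeeds if the
hypothesis and the ground truth disagree on the modified point. This is the
\emph{exact-in-the-ball}, or \emph{error-region}, notion of robustness
\cite{DMM18,GKKW21}. The \emph{robustness threshold} of a concept class is the
largest order of budget against which polynomially many clean examples
suffice.

Gourdeau, Kanade, Kwiatkowska and Worrell \cite{GKKW22} showed that, for fixed
$k$, the threshold of $k$-decision lists is $\log n$. It is the same under the
uniform distribution as under log-Lipschitz distributions. Their upper bound
rests on an isoperimetric statement: if two decision lists rarely disagree,
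then few points are close to a disagreement. Their lower bound uses only
monotone conjunctions. It therefore applies to most richer classes, but cannot
tell them apart.

We ask how far these results extend when the classifier is given memory. To
evaluate a 1-decision list, it is enough to scan its tests from last to first
and remember one bit. Allowing $w$ memory states gives the read-once branching
programs of width $w$. Requiring in addition that the update rule be the same
at every step gives the finite automata with $w$ states. For these classes,
the conjunction bound and the trivial count of points in a Hamming ball leave
open every threshold between a constant and $\log n$.

\subsection{Our Contributions}

In each case of Table~\ref{tab:main}, we show that the sample complexity for
$1\le\rho\le\log n$ and small constant accuracy and confidence parameters is
$2^{\Theta(\kappa\rho)}$, up to a factor polynomial in $n$. The threshold is
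therefore $(\log n)/\kappa$. The log-Lipschitz parameter $\alpha$ is a
constant, and $\alpha=1$ is the uniform distribution.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Range of $w$ & Distributions & $\kappa$ & Threshold\\
\hline
\multicolumn{4}{l}{\emph{Branching programs of width $w$}}\\
$w=2$ & any $\alpha\ge1$ & $1$ & $\log n$\\
$4\le w\le\sqrt{\log n}$ & any $\alpha\ge1$
 & $w\log\bigl(2+\frac{\log n}{w^2}\bigr)$
 & $\log n\big/\bigl(w\log(2+\frac{\log n}{w^2})\bigr)$\\
$\sqrt{\log n}\le w\le2^{\sqrt{\log n}}$ & any $\alpha\ge1$
 & $\sqrt{\log n}$ & $\sqrt{\log n}$\\
$2^{\sqrt{\log n}}\le w\le n$ & any $\alpha\ge1$ & $\log w$ & $\log n/\log w$\\
\hline
\multicolumn{4}{l}{\emph{Finite automata with $w$ states}}\\
$\log^6n\le w\le n$ & $\alpha=1$ & $\log w$ & $\log n/\log w$\\
$\log^6n\le w\le n$ & any $\alpha>1$ & $\sqrt{\log n}+\log w$
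 & $\min\{\sqrt{\log n},\ \log n/\log w\}$\\
\hline
\end{tabular}
\caption{Robustness thresholds, up to constant factors. The sample complexity
lower bound in the first row is that of \cite{GKKW22}. All other bounds are
proved here.}
\label{tab:main}
\end{table}

\textbf{The Trade-off between Memory and Robustness:}
The $\log n$ guarantee extends to width two and is lost at width four. From
there on we determine the whole trade-off. It has a long plateau: increasing
the width exponentially, from $\sqrt{\log n}$ to $2^{\sqrt{\log n}}$, changes
the threshold by only a constant factor. The upper bounds hold for arbitrary
programs, with no monotonicity or reversibility assumption, and for every
consistent proper learner. The lower bounds hold under the uniform
distribution and for every learner.

\textbf{A Separation between Uniform and Log-Lipschitz Distributions:}
For decision lists, passing from the uniform distribution to log-Lipschitz
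ones does not affect the threshold. For automata with $\log^6n$ states, we
show that it lowers the threshold almost quadratically. The hard example is a
product distribution whose small biases spell out a branching program for the
automaton to execute. The harder half of the separation is the proof that no
automaton can achieve the same effect on uniform inputs.

\subsection{Related Work}

The closest work is \cite{GKKW22}. Together with \cite{GKKW21} and Gourdeau's
thesis \cite{Gou23}, it treats conjunctions, decision lists, decision trees,
parities and majorities. Robust learning with local queries is studied in
\cite{GKKW22b}. Diochnos, Mahloujifar and Mahmoody \cite{DMM19} obtain lower
bounds for general classes from concentration of measure, but these require
budgets of order at least $\sqrt n$. We know of no earlier determination of
the thresholds for branching programs or automata. Their non-robust
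learnability is a classical subject \cite{EKR95,KV94}, in which the obstacles
are computational. Our bounds concern the number of examples only.

Brody and Verbin \cite{BV10} studied how small a bias a narrow program can
detect. Chattopadhyay, Hatami, Reingold and Tal \cite{CHRT18} bounded the
level-$j$ Fourier mass of a width-$w$ program by $(\log n)^{O(wj)}$. Our
induction on collisions between states is inspired by this line of work. Those
quantities do not explain the plateau, however. Programs of logarithmic width
already detect polynomially small biases \cite{BGZ21}, whereas we show that
one adversarial flip costs only a factor $n^{o(1)}$ at that width.

We use several other classical ideas. The main example iterates the tribes
function \cite{BL85}, in the manner of Valiant's amplification \cite{Val84}
and of its use for narrow programs in \cite{BV10}. Lemma~\ref{lem:restart} is
the stopping-time form of the John--Nirenberg argument \cite{JN61}. The proof
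for automata uses the exchangeability of the excursions of a Markov chain
\cite{DF80}, and passes to higher moments as in Khas'minskii's lemma
\cite{Kha59}. We prove each of these steps in the form needed.

\section{Problem Set Up}

This section fixes the learning model, the concept classes and the
distributions. Logarithms are in base two, budgets are integers, and
$[w]=\{1,\dots,w\}$. Constants in asymptotic notation may depend on $\alpha$
and on nothing else.

\subsection{Robust Learning}

Let $B_\rho(x)$ be the Hamming ball of radius $\rho$ around $x$. For
$h,c:\{0,1\}^n\to\{0,1\}$ and a distribution $D$, the \emph{robust risk} is
\[
\Risk_\rho(h,c)=\Pr_{x\sim D}\bigl[\exists z\in B_\rho(x):h(z)\ne c(z)\bigr].
\]
Thus $\Risk_0(h,c)$ is the probability of the \emph{error region}
$\Delta=\{z:h(z)\neq c(z)\}$, and $\Risk_\rho(h,c)$ is the probability of its
$\rho$-expansion.

\begin{definition}[after \cite{GKKW21,Gou23}]
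A \emph{$\rho$-robust learner} for a class $\mathcal C$ under a family
$\mathcal D$ receives $m$ independent examples from some $D\in\mathcal D$,
labelled by some $c\in\mathcal C$. With probability greater than $1-\delta$ it
must output $h$ with $\Risk_\rho(h,c)<\varepsilon$. It is
\emph{sample-efficient} if $m$ is polynomial in $n$, $1/\varepsilon$ and
$1/\delta$. A function $f(n)$ is a \emph{robustness threshold} if a
sample-efficient learner exists for every budget $O(f)$ and for no budget
$\omega(f)$.
\end{definition}

\subsection{Concept Classes and Distribution Families}

An ordered read-once branching program of width $w$, or simply a
\emph{program}, consists of a start state in $[w]$, a set of accepting states,
and a sequence of \emph{layers}. Layer $i$ is a pair of maps $[w]\to[w]$, and
the bit $z_i$ selects the map that is applied at step $i$. We write $\BP_w$
for the class of functions on $\{0,1\}^n$ computed in this way. The variables
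are read in the order $z_1,\dots,z_n$. A program whose layers are all equal is
a deterministic finite \emph{automaton}, and $\DFA_w\subseteq\BP_w$ is the
corresponding class. Both classes contain the zero function, and $\BP_2$
contains all monotone conjunctions.

We write $z^i$ for $z$ with bit $i$ flipped, and $z^{ij}$ for $(z^i)^j$. A
distribution $D$ is \emph{$\alpha$-log-Lipschitz} if $D(z)\le\alpha D(z^i)$
for all $z$ and $i$. A product distribution has this property when all its
means lie in $[\frac1{1+\alpha},\frac{\alpha}{1+\alpha}]$.

The three ranges with $w\ge4$ in the first half of Table~\ref{tab:main} are
described, up to constant factors, by the single function
\[
\kappa(n,w)=\bar w\log\Bigl(2+\frac{\log n}{\bar w^2}\Bigr)+\log w,
\qquad\text{where }\bar w=\min\{w,\sqrt{\log n}\}.
\]

\section{The $\rho$-Expansion of Error Regions for Programs and Automata}

In this section we bound the robust risk between two programs in terms of
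their standard risk.

\begin{theorem}\label{thm:upper}
Let $n\ge4$, $w\ge2$ and $\rho\ge1$. Let $h,c\in\BP_w$, and let $D$ be
$\alpha$-log-Lipschitz. Then
\[
\Risk_\rho(h,c)\le2^{O(\kappa\rho)}\sqrt{\Risk_0(h,c)},
\]
where one may take
\begin{enumerate}[(i)]
\item $\kappa=\kappa(n,w)$ in all cases;
\item $\kappa=\log w+\log\log n$ if $h,c\in\DFA_w$, $D$ is uniform and
$\rho\le\log n$;
\item $\kappa=1$ if $w=2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:learn}
In each case of Theorem~\ref{thm:upper}, any algorithm that returns a member
of the class consistent with its sample is a $\rho$-robust learner from
$2^{O(\kappa\rho)}\varepsilon^{-2}\bigl(nw\log w+\log(1/\delta)\bigr)$
examples.
\end{corollary}

The corollary is derived in Appendix~\ref{app:learn}. To prove the theorem, we
send each vulnerable point to a nearest point of the error region and count
how many arrive at the same place. Counting all sensitive bits of that place
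would be wasteful: parity has width two and $n$ sensitive bits. In that
example, though, any flip can substitute for any other. We therefore rank the
positions and count only the flips that have no preferred substitute.

Run $h$ and $c$ side by side, as one program with $W=w^2$ states. Let
$q_t=q_t(z)$ be its state after $t$ bits of $z\sim D$, and let $\F_t$ be the
$\sigma$-field generated by those bits. Fix a linear order $\prec$ on the
positions. A position $i\in(s,t]$ is \emph{live in $(s,t]$} on the input $z$
if
\[
q_t(z^i)\ne q_t(z)
\qquad\text{and}\qquad
q_t(z^{ij})\ne q_t(z)\ \text{ for all }j\in(s,t]\text{ with }j\prec i .
\]
The \emph{load} $\ell(s,t)$ is the number of such positions. It is
$\F_t$-measurable. The first two lemmas hold for every choice of $\prec$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item A position that is live in an interval is live in every subinterval
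containing it. Hence $\ell(s,t)\le\ell(s,r)+\ell(r,t)$ for $s\le r\le t$.
\item For each $x$, there are at most $W$ positions $i$ that are live in
$(s,t]$ on the input $x^i$.
\item $\E[\ell(s,t)\mid\F_s]\le\alpha W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), two runs that meet at the end of the subinterval and read the same
bits afterwards stay together. For (b), let $j\prec i$ be two such positions
and put $z=x^i$. Then $z^{ij}=x^j$, so $q_t(x^j)\ne q_t(x^i)$. The positions
thus give distinct states. For (c), map each pair $(z,i)$ with $i$ live on $z$
to $x=z^i$. This preserves the first $s$ bits, satisfies
$D(z)\le\alpha D(x)$, and is at most $W$-to-one by (b).
\end{proof}

We say that the load has \emph{scale} $K\ge1$ if $\Pr[\ell(0,n)>jK]\le2^{-j}$
for every integer $j\ge1$.

\begin{lemma}\label{lem:reduce}
We have
\begin{equation}\label{eq:reduce}
\Risk_\rho(h,c)\le
\E\Bigl[\one\{z\in\Delta\}\sum_{j=0}^{\rho}\alpha^j\binom{\ell(0,n)}{j}\Bigr].
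\end{equation}
If the load has scale $K$, then
$\Risk_\rho(h,c)\le2(8\alpha K)^\rho\sqrt{\Risk_0(h,c)}$.
\end{lemma}

\begin{proof}
Let $x$ be within distance $\rho$ of $\Delta$. Among the nearest points
$z\in\Delta$, choose one that minimises the sum of the $\prec$-ranks of the
positions where $x$ and $z$ differ. Each such position $i$ is live in $(0,n]$
on $z$. Indeed, membership in $\Delta$ depends only on $q_n$, and $z^i$ is
nearer to $x$ than $z$ is. For $j\prec i$, the point $z^{ij}$ is either
nearer, or equally near with a smaller sum of ranks. So $x$ is obtained from
$z$ by flipping at most $\rho$ live positions. Each flip multiplies the
probability by at most $\alpha$, which gives \eqref{eq:reduce}.

Write $\ell=\ell(0,n)$. For $j\le\rho$ we have
$\alpha^j\le(8\alpha K)^\rho(8K)^{-j}$, so the sum in \eqref{eq:reduce} is at
most $(8\alpha K)^\rho e^{\ell/(8K)}$. Moreover
$\E\,e^{\ell/(4K)}\le\sum_{j\ge1}2^{1-j}e^{j/4}<4$. The Cauchy--Schwarz
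inequality finishes the proof.
\end{proof}

The load has a small mean, but it could be large precisely on the rare set
$\Delta$. The next lemma is our tool for bounding its tail.

\begin{lemma}\label{lem:restart}
Let $X(s,t)\ge0$ be $\F_t$-measurable, with $X(s,s)=0$, $X(t-1,t)\le1$ and
$X(s,t)\le X(s,r)+X(r,t)$ for $s\le r\le t$. Let $K\ge0$, and suppose that
\[
\Pr\Bigl[\max_{s\le t\le s+N}X(s,t)>K\Bigm|\F_s\Bigr]\le\eta
\qquad\text{for all }s.
\]
Then, for all $s$ and all integers $j\ge1$, the same maximum exceeds $j(K+1)$
with conditional probability at most $\eta^j$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time with $X(s,\tau)>K$, so that $X(s,\tau)\le K+1$.
If $X(s,t)>j(K+1)$ for some $t\le s+N$, then $\tau\le t\le\tau+N$ and
$X(\tau,t)>(j-1)(K+1)$. The event $\tau\le s+N$ has conditional probability at
most $\eta$. Condition on $\tau$ and the bits up to $\tau$, and use induction
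on $j$.
\end{proof}

In the next two lemmas we avoid boundary cases by appending identity layers to
the programs and independent fair bits to $z$. The first lemma accounts for
the plateau.

\begin{lemma}\label{lem:wide}
The load has scale $5\alpha W\cdot8^{\lceil\sqrt{\log n}\,\rceil}$.
\end{lemma}

\begin{proof}
Fix an integer $b\ge2$. Put $K_0=1$ and $K_{d+1}=2(K_d+1)+4b^2\alpha W$. We
claim that, for all $d$ and $s$,
\[
\Pr\Bigl[\max_{s\le t\le s+b^d}\ell(s,t)>K_d\Bigm|\F_s\Bigr]\le\frac1{2b}.
\]
This is clear for $d=0$. For the step from $d$ to $d+1$, consider the
checkpoints $s_a=s+ab^d$ with $0\le a<b$. Each of the $2b$ events
\[
\ell(s,s_a)>4b^2\alpha W,
\qquad\qquad
\max_{s_a\le t\le s_a+b^d}\ell(s_a,t)>2(K_d+1)
\]
has conditional probability at most $1/(4b^2)$. For the first kind this is
Markov's inequality and Lemma~\ref{lem:basic}(c). For the second it is
Lemma~\ref{lem:restart} with $j=2$. If none of them occurs, subadditivity
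gives $\ell(s,t)\le K_{d+1}$ for all $t\le s+b^{d+1}$. This proves the claim.

Solving the recurrence gives
$K_d+1\le2^d(3+4b^2\alpha W)\le5\cdot2^db^2\alpha W$. Take
$d=\lceil\sqrt{\log n}\,\rceil$ and $b=2^d$, so that $b^d\ge n$, and apply
Lemma~\ref{lem:restart} once more.
\end{proof}

Narrow programs admit a better bound, because their states can merge only a
few times. We count the merges in $h$ and in $c$ separately, which makes the
exponent linear in $w$ rather than in $W$.

\begin{lemma}\label{lem:narrow}
If $\prec$ is the usual order $<$, then the load has scale
$\alpha\bigl(2+\frac{\log n}{w^2}\bigr)^{O(w)}$.
\end{lemma}

\begin{proof}
Let $I_h(s,t)$ be the image of $[w]$ under the composition of the maps that
$z_{s+1},\dots,z_t$ select in $h$. Define $I_c(s,t)$ likewise, and put
\[
I(s,t)=I_h(s,t)\times I_c(s,t),\qquad
\df(s,t)=2w-|I_h(s,t)|-|I_c(s,t)|.
\]
The \emph{deficiency} $\df(s,t)$ lies in $\{0,\dots,2w-2\}$. It depends only
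on the bits in $(s,t]$, and it does not decrease when the interval is
enlarged. We use two further properties.
\begin{enumerate}[(D1)]
\item If $\df(s,t)=\df(s',t)$, then $I(s,t)=I(s',t)$, as one of these sets
contains the other. Hence $\df(s,t')=\df(s',t')$ for all $t'\ge t$.
\item If $t\le t'$ and $\df(s,t)=\df(s,t')$, then the bits in $(t,t']$ act
injectively on $I(s,t)$.
\end{enumerate}
For $k\ge-1$ define
\[
X_k(s,t)=\ell(s,t)\,\one\{\df(s,t)\le k\},\qquad
Y_k(s,T)=\max_{s\le s'\le t'\le T}X_k(s',t').
\]
Each $X_k$ is subadditive, so Lemma~\ref{lem:restart} can be applied to it.
Also $X_{-1}=0$ and $X_{2w-2}=\ell$.

\medskip\noindent\emph{Durable positions.}
Fix $k\ge0$ and $s<T$. For $s\le i\le T$, let $\sigma_i$ be the largest
$t\in[i,T]$ with $\df(i,t)\le k$. Call $i\in(s,T]$ \emph{durable} if
$\df(s,i-1)\le k$ and $i$ is live in $(s,\sigma_i]$. Let $N$ be the number of
durable positions. We claim that
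\begin{equation}\label{eq:durable}
\E[N\mid\F_s]\le2\alpha w^3
\qquad\text{and}\qquad
\max_{s\le t\le T}X_k(s,t)\le N+1+Y_{k-1}(s,T).
\end{equation}

For the first inequality, fix $x$ and count the positions $i$ that are durable
on $x^i$. Neither $\df(s,i-1)$ nor $\sigma_i$ depends on bit $i$, so we may
compute them, and all other deficiencies in this paragraph, on $x$. Put
$r=\min\{\sigma_s+1,T\}$. Every position being counted satisfies $i\le r$.
Moreover, $\sigma_i$ is determined by $\df(i,r)$. When $\df(i,r)\le k$, this
follows from (D1). Otherwise $i<r$ and $\df(i,r-1)\le\df(s,r-1)\le k$, so
$\sigma_i=r-1$. Thus $\sigma_i$ takes at most $2w$ values, and by
Lemma~\ref{lem:basic}(b) each value accounts for at most $w^2$ positions. The
bound on the mean follows as in Lemma~\ref{lem:basic}(c).

For the second inequality, suppose that $\df(s,t)\le k$ and that $i$ is live
in $(s,t]$. Assume first that $\df(i,t)=k$. Then $\sigma_i\ge t$ and
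$\df(i,\sigma_i)=k$. The inputs $z$, $z^i$ and $z^{ij}$ with $j<i$ agree after
position $i$, so their states at time $t$ lie in $I(i,t)$. By (D2), those that
differ at time $t$ still differ at time $\sigma_i$. Hence $i$ is durable. The
remaining live positions have $\df(i,t)\le k-1$. If $i_0$ is the first of
them, there are at most $1+X_{k-1}(i_0,t)$ of them. This proves
\eqref{eq:durable}.

\medskip\noindent\emph{Induction on the deficiency.}
Let $b=2^w$ and $G=4\alpha bw^3+2$. For $d\ge1$ put $y(d,-1)=0$ and
\[
y(d,k)=\sum_{a=1}^d3(d-a+1)\bigl(y(a,k-1)+G\bigr).
\]
We show by induction on $k$ that, for all $d\ge1$ and all $s$,
\begin{equation}\label{eq:Y}
\Pr\bigl[Y_k(s,s+b^d)>y(d,k)\bigm|\F_s\bigr]\le\frac1{2b}.
\end{equation}
The case $k=-1$ is trivial. Assume the case $k-1$. By \eqref{eq:durable} and
Markov's inequality, for all $r$ and $a\ge1$ the maximum of $X_k(r,t)$ over
$r\le t\le r+b^a$ exceeds $y(a,k-1)+G-1$ with probability at most $1/b$ given
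$\F_r$. Lemma~\ref{lem:restart} then yields
\begin{equation}\label{eq:piece}
\Pr\Bigl[\max_{r\le t\le r+b^a}X_k(r,t)>j\bigl(y(a,k-1)+G\bigr)
\Bigm|\F_r\Bigr]\le b^{-j}.
\end{equation}
For each $1\le a\le d$, apply \eqref{eq:piece} with $j=3(d-a+1)$ at the
$b^{d-a+1}$ points $r\in[s,s+b^d)$ of the grid $s+b^{a-1}\mathbb Z$. The
probability that any of these events occurs is at most
$\sum_{i\ge1}b^{-2i}\le1/(2b)$.

Suppose that none occurs, and let $(s',t']\subseteq(s,s+b^d]$. For
$0\le a<d$, let $r_a$ be the first point of $s+b^a\mathbb Z$ that is at least
$s'$. Let $r_d=s+b^d$. The sets $(r_{a-1},r_a]\cap(s',t']$ with $1\le a\le d$
partition $(s',t']$. The $a$-th one, if nonempty, starts on the grid
$s+b^{a-1}\mathbb Z$ and has length at most $b^a$. Subadditivity gives
$X_k(s',t')\le y(d,k)$, which proves \eqref{eq:Y}.

\medskip\noindent\emph{Constants.}
Let $0<\theta<1$ and $\Lambda=4/(1-\theta)^2$. Since
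$\sum_{a=1}^d(d-a+1)\theta^{-a}\le\theta^{-d}/(1-\theta)^2$, induction on $k$
gives $y(d,k)+G\le G\Lambda^{k+1}\theta^{-d}$ for all $d$. Now take
$d=\lceil(\log n)/w\rceil$, so that $b^d\ge n$, and $\theta=d/(d+w)$. Then
$\theta^{-d}\le e^w$ and $\Lambda\le4(2+(\log n)/w^2)^2$. By \eqref{eq:Y} and
Lemma~\ref{lem:restart}, the load has scale
$y(d,2w-2)+1\le Ge^w\Lambda^{2w}$, as required.
\end{proof}

For automata we use the opposite order, in which $j\prec i$ means $j>i$.
Whether $i$ is live in $(s,t]$ then depends only on $q_{i-1}$ and
$z_i,\dots,z_t$, and we simply say that $i$ is \emph{live at time $t$}. The
last lemma shows that, on uniform inputs, conditioning on a rare final state
cannot make the mean load large.

\begin{lemma}\label{lem:dfa}
Let $h,c\in\DFA_w$, let $D$ be uniform, and let $\prec$ be the order $>$. Let
$H\ge1$ be an integer, and put $\nu=1+W(1+\log n)$. If $t\le n$ and
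$\Pr[q_t=v]\ge n^2e^{-H/2}$, then
\[
\E[\ell(0,t)\mid q_t=v]\le19W\nu H.
\]
\end{lemma}

\begin{proof}
We let the joint automaton run on an infinite sequence of fair bits. Fix a
state $u$. Let $\ell_u$ count the positions $i\le t$ that are live at time $t$
and have $q_{i-1}=u$. We bound each $\ell_u$ separately.

\medskip\noindent\emph{A position survives few returns.}
In this step the automaton is started at $u$. Let $a_T$ be the probability
that position $1$ is live at time $T$, which is nonincreasing in $T$. Let
$U_T=\sum_{r=0}^{T-1}\Pr[q_r=u]$. All layers are equal, so
Lemma~\ref{lem:basic}(c) gives
\[
W\ge\E\,\ell(0,T)\ge\sum_{r=0}^{T-1}\Pr[q_r=u]\,a_{T-r}\ge U_Ta_T.
\]
Given $\F_T$, the expected number of visits to $u$ during $[T,2T)$ is at most
$U_T$, by the Markov property at the first such visit. Summing over the powers
of two $T\le n$, we obtain
\begin{equation}\label{eq:returns}
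\E\,\#\{1\le r\le n:\ q_r=u\text{ and position $1$ is live at time }r\}
\le\sum_Ta_TU_T\le\nu-1.
\end{equation}

\medskip\noindent\emph{Permuting loops.}
Return to the actual start state. Let $\Ev_M$ be the event that $q_t=v$ and
that $u$ is visited exactly $M+1$ times during $[0,t]$. On this event, the
visits cut $z_1\cdots z_t$ into a prefix, $M$ \emph{loops} $y_1,\dots,y_M$,
and a suffix. Permuting the loops preserves $\Ev_M$ and the uniform measure,
so the loops are exchangeable given $\Ev_M$.

Let $\lambda$ be the number of $k\in[M]$ such that the first position of $y_1$
is live at the end of $y_k$. These $k$ form an initial segment of $[M]$. If
the first position of $y_k$ is live at time $t$, then it is live at the end of
$y_M$. By exchangeability, the latter event has conditional probability
$\Pr[\lambda\ge M-k+1\mid\Ev_M]$. The only other position that $\ell_u$ can
count is the first position of the suffix. Therefore
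\begin{equation}\label{eq:life}
\E[\ell_u\mid\Ev_M]\le1+\E[\lambda\mid\Ev_M].
\end{equation}
We shall prove that, for $1\le M\le n$,
\begin{equation}\label{eq:lambda}
\E[\lambda\one_{\Ev_M}]\le16\nu H\Pr[\Ev_M]+2ne^{-H/2}.
\end{equation}
Since $\lambda\le M$, we may assume that $M\ge\max\{4\nu,H\}$. Put
$B=\lfloor M/H\rfloor\ge M/(2H)$ and $g=\lfloor M/(4\nu)\rfloor\ge M/(8\nu)$.
The tail probabilities of $\lambda$ are nonincreasing and $M\le2HB$, so
\begin{equation}\label{eq:trunc}
\E[\lambda\one_{\Ev_M}]\le2H\,\E[\min\{\lambda,B\}\one_{\Ev_M}].
\end{equation}

\medskip\noindent\emph{Permuting batches of loops.}
Group consecutive loops greedily into \emph{batches}, starting at the first
visit to $u$. At the end of each loop, close the current batch if it has $B$
loops or if its first position is no longer live. On $\Ev_M$, let $J$ be the
number of batches closed by time $t$. Then $J\ge1$, and the first batch has at
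least $\min\{\lambda,B\}$ loops.

The rule for closing a batch looks only at the bits of that batch. Hence
permuting the $J$ closed batches gives another word in $\Ev_M$, whose batches
are the permuted ones. Given $\Ev_M$ and $J$, the first batch therefore has at
most $M/J$ loops on average. It follows that
\begin{equation}\label{eq:batch}
\E[\min\{\lambda,B\}\one_{\Ev_M}]\le8\nu\Pr[\Ev_M]+B\Pr[\Ev_M,\ J<g].
\end{equation}

We bound the last probability without conditioning, by forming batches along
the infinite input. Let $\xi_k$ be the number of loops that the $k$-th batch
completes within $n$ steps of its start, or $0$ if that batch never starts.
Then $0\le\xi_k\le B$. The first position of a batch is live at the end of
each of its loops, except possibly the last. By \eqref{eq:returns}, the mean
of $\xi_k$ given the history at the start of the batch is thus at most $\nu$.
Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives
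$\E\exp(\sum_{k\le g}\xi_k/B)\le\exp(2g\nu/B)$. If $\Ev_M$ holds and $J<g$,
then the first $g$ batches contain all $M$ loops, so
$\sum_{k\le g}\xi_k\ge M$. Consequently
\[
\Pr[\Ev_M,\ J<g]\le e^{(2g\nu-M)/B}\le e^{-M/(2B)}\le e^{-H/2}.
\]
Together with \eqref{eq:trunc}, \eqref{eq:batch} and $HB\le n$, this proves
\eqref{eq:lambda}.

Finally, combine \eqref{eq:life} and \eqref{eq:lambda}, and sum over $M$ and
$u$. We get
\[
\E[\ell(0,t)\one\{q_t=v\}]\le17W\nu H\Pr[q_t=v]+2Wn^2e^{-H/2}.
\]
The hypothesis on $\Pr[q_t=v]$ now gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Case (i).} Apply Lemma~\ref{lem:reduce}, using Lemma~\ref{lem:narrow} if
$w\le\sqrt{\log n}$ and Lemma~\ref{lem:wide} otherwise.

\medskip\noindent\emph{Case (ii).}
Let $\varepsilon=\Risk_\rho(h,c)$, which we may assume to be positive. Use the
order and the notation of Lemma~\ref{lem:dfa}, with
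\[
H=\bigl\lceil2\ln\bigl(2W(n+1)^{\rho+3}/\varepsilon\bigr)\bigr\rceil,\qquad
\beta=n^2e^{-H/2},\qquad K=19W\nu H.
\]
Let $\mathcal G_t$ be the event that, at each time $r\le t$, the run is in a
state $u$ with $\Pr[q_r=u]\ge\beta$. Then $\mathcal G_n$ fails with
probability at most $nW\beta$. We claim that, for all $j$, $v$ and $t\le n$,
\[
\Phi_j(t,v):=\E\Bigl[\binom{\ell(0,t)}j\one_{\mathcal G_t}\one\{q_t=v\}\Bigr]
\le K^j\Pr[q_t=v].
\]
This is clear if $j=0$ or $\Pr[q_t=v]<\beta$. Otherwise, classify the sets of
$j$ live positions by their largest element $i$. The other $j-1$ elements are
live at time $i-1$. The Markov property, induction on $j$ and
Lemma~\ref{lem:dfa} give in turn
\begin{align*}
\Phi_j(t,v)
&\le\sum_{i=1}^t\sum_u\Phi_{j-1}(i-1,u)
 \Pr[\,i\text{ is live at time }t,\ q_t=v\mid q_{i-1}=u]\\
&\le K^{j-1}\,\E[\ell(0,t)\one\{q_t=v\}]\le K^j\Pr[q_t=v].
\end{align*}
Insert the claim in \eqref{eq:reduce}. Outside $\mathcal G_n$, bound the sum
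of binomial coefficients by $(n+1)^\rho$. This gives
\[
\varepsilon\le2K^\rho\,\Risk_0(h,c)+(n+1)^\rho nW\beta
\le2K^\rho\,\Risk_0(h,c)+\varepsilon/2.
\]
As $\rho\le\log n$, we have $H\le H_0+2\ln(1/\varepsilon)$ with
$H_0=O(\log W+\log^2n)$. The inequality $y^\rho\le\rho^\rho e^y$ for $y\ge0$
then gives $H^\rho\le((2H_0)^\rho+(4\rho)^\rho)/\varepsilon$. Hence
$\varepsilon^2\le(w\log n)^{O(\rho)}\Risk_0(h,c)$.

\medskip\noindent\emph{Case (iii).}
Every map on two states is a bijection or a constant. Scan the layers of $h$
from last to first, and mark each layer that contains a constant map. Stop
after the first layer at which $z$ selects a constant map. Let $N_h$ be the
number of marks, and define $N_c$ likewise. Given any values of other bits, a
bit takes a prescribed value with probability at most $\alpha/(1+\alpha)$.
Hence each of $N_h$ and $N_c$ exceeds an integer $j$ with probability at most
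$(\alpha/(1+\alpha))^j$.

Identify the joint state with an element of $\mathbb F_2^2$. Flipping a
position $i$ that is unmarked in both programs adds some vector $e_i$ to
$q_n$, and the effects of two such flips add. The live unmarked positions
therefore have distinct nonzero vectors $e_i$. So $\ell(0,n)\le N_h+N_c+3$,
the load has scale $O(1)$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{remark}
The proof of case (iii) uses only the pair of final states. It remains valid
when $h$ and $c$ read their variables in different orders, and so covers every
pair of 1-decision lists.
\end{remark}

\section{Matching Sample Complexity Lower Bounds}

In this section we show that the exponents in Corollary~\ref{cor:learn} are
optimal up to a constant factor, in the ranges of Table~\ref{tab:main}. For
width two this follows from \cite[Theorem~8]{GKKW22}, by which monotone
conjunctions require $2^{\Omega(\rho)}$ uniform examples.

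The idea is to find a concept that is almost never true, but that the
adversary can often make true. A small sample does not distinguish it from the
zero function, and no hypothesis is robustly close to both.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $1\le\rho\le\log n$. With $\varepsilon=1/5$
and $\delta=1/4$, every $\rho$-robust learner needs
\begin{enumerate}[(i)]
\item $2^{\Omega(\kappa(n,w)\rho)}$ examples for $\BP_w$ under the uniform
distribution, if $4\le w\le n$;
\item $w^{\Omega(\rho)}$ examples for $\DFA_w$ under the uniform distribution,
if $\log^6n\le w\le n$;
\item $2^{\Omega(\kappa(n,w)\rho)}$ examples for $\DFA_w$ under some
$\alpha$-log-Lipschitz product distribution, if $\alpha>1$ and
$\log^6n\le w\le n$.
\end{enumerate}
The learner may be randomised and improper, and may know the distribution.
\end{theorem}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:learn} give the remaining rows
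of Table~\ref{tab:main}. Budgets above $\log n$ need no separate treatment in
these rows, since the robust risk is monotone in $\rho$ and $\kappa$ tends to
infinity.

The theorem is deduced in Appendix~\ref{app:lower} from three constructions.
Call a function $c$ \emph{$\mu$-hidden} under $D$ if
\[
\Risk_0(0,c)\le\mu\qquad\text{and}\qquad\Risk_\rho(0,c)\ge2/5.
\]

\begin{lemma}\label{lem:nested}
Let $n$ be large, $1\le\rho\le\log n$ and $w\ge4$. There is a program $F$ of
width $w$ on at most $\sqrt n$ variables such that, under the uniform
distribution,
\[
\Risk_0(0,F)\le\Bigl(2+\frac{\log n}{\bar w^2}\Bigr)^{-\bar w\rho/768}
\qquad\text{and}\qquad\Risk_\rho(0,F)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
Put
\[
d=\min\Bigl\{\Bigl\lfloor\frac{w-2}2\Bigr\rfloor,
\Bigl\lfloor\frac{\sqrt{\log n}}{32}\Bigr\rfloor\Bigr\},\qquad
L=\Bigl\lfloor\frac{\sqrt{\log n}}{2d}\Bigr\rfloor\ge16 .
\]
Then $\bar w/64\le d\le\bar w/2$, and hence
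$2+(\log n)/\bar w^2\le2+(L+1)^2\le L^3$.

All copies below use disjoint variables. Write $\gamma(f)=\Risk_1(0,f)$. Let
$f_0$ be a single variable. Given $f_k$, let $g_k$ be the AND of $L$ copies of
$f_k$, and let $f_{k+1}$ be the OR of $N_k=\lceil1/\gamma(g_k)\rceil$ copies
of $g_k$. With $p_k=\Pr[f_k=1]$, we claim that
\begin{equation}\label{eq:invariant}
\gamma(f_k)-p_k\ge\tfrac12,\qquad
\tfrac12(2L)^{-k}\le p_k\le\tfrac12(4/L)^k .
\end{equation}
This holds for $k=0$. Assume it for $k$. One flip repairs at most one copy of
$f_k$, so
\[
\gamma(g_k)=p_k^L+Lp_k^{L-1}\bigl(\gamma(f_k)-p_k\bigr)
\in\bigl[\tfrac L2p_k^{L-1},\,Lp_k^{L-1}\bigr].
\]
Therefore $p_k/L\le N_kp_k^L\le4p_k/L\le1/8$. Since
$p_{k+1}=1-(1-p_k^L)^{N_k}$ lies between $N_kp_k^L/2$ and $N_kp_k^L$, the
bounds on $p_{k+1}$ follow. Also
$\gamma(f_{k+1})=1-(1-\gamma(g_k))^{N_k}\ge1-1/e>5/8$. This proves
\eqref{eq:invariant}.

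Let $f$ be the OR of $\lceil\ln(2\rho)\rceil$ copies of $f_d$, and let $F$ be
the AND of $\rho$ copies of $f$. Then $\gamma(f)\ge1-1/(2\rho)$, so
$\Risk_\rho(0,F)\ge1/2$. We have $p_d\le L^{-d/2}$ and
$L^d\ge Ld\ge\sqrt{\log n}/4$. For large $n$ it follows that
$\lceil\ln(2\rho)\rceil\le L^{d/4}$. Thus $\Pr[F=1]\le L^{-d\rho/4}$, which
implies the stated bound.

For $k<d$, passing from $f_k$ to $f_{k+1}$ multiplies the number of variables
by $LN_k\le2p_k^{-L}\le(2L)^{dL}$. So $f_d$ has at most
$(2L)^{d^2L}\le2^{d^2L^2}\le n^{1/4}$ variables, and $F$ has at most
$\sqrt n$.

After adjacent OR gates are merged, $F$ is a read-once formula of depth
$2d+1$. An AND of variables has width two. Each further gate can be computed
by running the programs of its children in turn, with one extra state to
record that its value is already decided. Hence $F$ has width at most
$2d+2\le w$.
\end{proof}

For large widths, the classical Hamming code gives a better example.

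\begin{lemma}\label{lem:hamming}
Let $n$ be large, $1\le\rho\le\log n$ and $\log^6n\le w\le n$. Some
$c\in\DFA_w$ is $w^{-\Omega(\rho)}$-hidden under the uniform distribution.
\end{lemma}

\begin{proof}
Let $t=\lfloor(\log w)/4\rfloor$, and split the first $\rho(2^t-1)\le n$
positions into $\rho$ equal blocks. Label the positions of each block by the
nonzero vectors of $\mathbb F_2^t$. A block \emph{passes} if the labels of its
ones sum to zero, and $c$ accepts if all blocks pass. Each block passes with
probability $2^{-t}$, and can be made to pass by at most one flip. So
$\Risk_0(0,c)=2^{-t\rho}$ and $\Risk_\rho(0,c)=1$. An automaton for $c$ stores
its position within these blocks and the current sum, and has two absorbing
states. It uses at most $\rho4^t+2\le w$ states.
\end{proof}

By Theorem~\ref{thm:upper}(ii), an automaton with $\log^6n$ states cannot
match Lemma~\ref{lem:nested} on uniform inputs. A program knows where it is in
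the formula from the index of its layer, and an automaton has no such index.
A slightly biased distribution can supply the missing information.

\begin{lemma}\label{lem:simulate}
Let $\alpha>1$, let $n$ be large and let $1\le\rho\le\log n$. Some automaton
with at most $\log^6n$ states is $2^{-\Omega(\rho\sqrt{\log n})}$-hidden under
an $\alpha$-log-Lipschitz product distribution.
\end{lemma}

\begin{proof}
Take the program $F$ of Lemma~\ref{lem:nested} with width
$w_0=\lceil\sqrt{\log n}\,\rceil$. Each of its layers is described by a table
of $2w_0$ entries, with $\lceil\log w_0\rceil$ bits per entry. Let $J$ be the
least odd integer that is at least $\log^2n$. Divide the input into blocks,
each consisting of one \emph{data bit} followed by a group of $J$ bits for
every bit of a table. For large $n$ there are at least $\sqrt n$ complete
blocks. Pad $F$ with identity layers so that it has one layer per complete
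block.

Under $D$ all bits are independent. The data bits are fair, as are the bits of
a final incomplete block. Every other bit of block $i$ equals the
corresponding bit of the table of layer $i$ with probability
$\alpha/(1+\alpha)$. This distribution is $\alpha$-log-Lipschitz.

The automaton $c$ keeps a simulated state of $F$. In each block it reads the
data bit and decodes each group by majority. It retains only the table entry
indexed by the simulated state and the data bit. At the end of the block, this
entry becomes the simulated state, with invalid entries read as state $1$. The
automaton accepts when the simulated state is accepting. It stores the
simulated state, the data bit, its position in the block, the number of ones
in the current group, and one partial entry. This takes
$O(w_0^3J^2\log w_0)$ states, which is at most $\log^6n$ for large $n$.

By Hoeffding's inequality, the probability $\zeta$ that some group is decoded
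wrongly satisfies
\[
\zeta\le n\exp\Bigl(-2J\bigl(\tfrac{\alpha}{1+\alpha}-\tfrac12\bigr)^2\Bigr)
=2^{-\Omega(\log^2n)}.
\]
If all groups are decoded correctly, then $c$ computes $F$ on the data bits,
whatever their values. Hence $\Risk_\rho(0,c)\ge1/2-\zeta\ge2/5$, and
$\Risk_0(0,c)\le\Pr[F=1]+\zeta\le2^{-\Omega(\rho\sqrt{\log n})}$.
\end{proof}

\section{Conclusion}

We have determined how the logarithmic robustness threshold of \cite{GKKW22}
degrades as the one bit of memory of a 1-decision list is increased. We have
also shown that the agreement between uniform and log-Lipschitz thresholds
extends to branching programs of width at least four, but fails for finite
automata. In every case, the black-box use of a proper PAC learner, as in
\cite{GKKW22}, attains the optimal threshold.

Three cases remain open. For width three, our bounds place the threshold only
between $\log n/\log\log n$ and $\log n$. For automata with fewer than
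$\log^6n$ states, we give upper bounds on the sample complexity but no
matching lower bounds. Finally, beyond width two, our upper bounds require the
hypothesis and the target to read their variables in the same order. It would
be interesting to know whether an unknown order lowers the threshold.

\begin{thebibliography}{99}
\small

\bibitem{BL85}
M.~Ben-Or and N.~Linial.
Collective coin flipping, robust voting schemes and minima of Banzhaf values.
\emph{FOCS}, 1985.

\bibitem{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24, 1987.

\bibitem{BGZ21}
M.~Braverman, S.~Garg and O.~Zamir.
Tight space complexity of the coin problem.
\emph{FOCS}, 2021.

\bibitem{BV10}
J.~Brody and E.~Verbin.
The coin problem and pseudorandomness for branching programs.
\emph{FOCS}, 2010.

\bibitem{CHRT18}
E.~Chattopadhyay, P.~Hatami, O.~Reingold and A.~Tal.
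Improved pseudorandomness for unordered branching programs through local
monotonicity.
\emph{STOC}, 2018.

\bibitem{DF80}
P.~Diaconis and D.~Freedman.
De Finetti's theorem for Markov chains.
\emph{Annals of Probability}, 8, 1980.

\bibitem{DMM18}
D.~I. Diochnos, S.~Mahloujifar and M.~Mahmoody.
Adversarial risk and robustness: general definitions and implications for the
uniform distribution.
\emph{NeurIPS}, 2018.

\bibitem{DMM19}
D.~I. Diochnos, S.~Mahloujifar and M.~Mahmoody.
Lower bounds for adversarially robust PAC learning.
arXiv:1906.05815, 2019.

\bibitem{EKR95}
F.~Erg\"un, S.~R. Kumar and R.~Rubinfeld.
On learning bounded-width branching programs.
\emph{COLT}, 1995.

\bibitem{Gou23}
P.~Gourdeau.
\emph{Sample Complexity of Robust Learning against Evasion Attacks}.
DPhil thesis, University of Oxford, 2023. arXiv:2308.12054.

\bibitem{GKKW21}
P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell.
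On the hardness of robust classification.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{GKKW22}
P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell.
Sample complexity bounds for robustly learning decision lists against evasion
attacks.
\emph{IJCAI}, 2022. arXiv:2205.06127.

\bibitem{GKKW22b}
P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell.
When are local queries useful for robust learning?
\emph{NeurIPS}, 2022. arXiv:2210.06089.

\bibitem{JN61}
F.~John and L.~Nirenberg.
On functions of bounded mean oscillation.
\emph{Communications on Pure and Applied Mathematics}, 14, 1961.

\bibitem{KV94}
M.~Kearns and L.~G. Valiant.
Cryptographic limitations on learning Boolean formulae and finite automata.
\emph{Journal of the ACM}, 41, 1994.

\bibitem{Kha59}
R.~Z. Khas'minskii.
On positive solutions of the equation $\mathfrak{A}u+Vu=0$.
\emph{Theory of Probability and Its Applications}, 4, 1959.

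\bibitem{Val84}
L.~G. Valiant.
Short monotone formulae for the majority function.
\emph{Journal of Algorithms}, 5, 1984.

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}

\begin{proof}
Write the bound of Theorem~\ref{thm:upper} as
$\Risk_\rho\le\Gamma\sqrt{\Risk_0}$, and put
$\varepsilon_0=\varepsilon^2/\Gamma^2$. We use Occam's razor \cite{BEHW87}. A
fixed $h$ with $\Risk_0(h,c)\ge\varepsilon_0$ is consistent with $m$ examples
with probability at most $e^{-\varepsilon_0m}$. The class $\mathcal C$ has at
most $2^ww^{2nw+1}$ members. If
$m>(\ln|\mathcal C|+\ln(1/\delta))/\varepsilon_0$, then with probability
greater than $1-\delta$ every consistent $h\in\mathcal C$ has
$\Risk_0(h,c)<\varepsilon_0$. Every such $h$ has
$\Risk_\rho(h,c)<\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We use the two-concept argument of \cite{GKKW21,GKKW22}. Suppose that the
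class contains a $\mu$-hidden function $c$, and that the learner uses
$m\le1/(2\mu)$ examples. Run it on the targets $0$ and $c$, with the same
sample points and the same internal randomness. With probability at least
$1/2$, all labels are $0$ in both runs, and the two runs return the same $h$.
Wherever $c$ is $1$, the hypothesis $h$ disagrees with one of the targets.
Therefore
\[
\Risk_\rho(h,0)+\Risk_\rho(h,c)\ge\Risk_\rho(0,c)\ge2/5.
\]
For one of the two targets, the robust risk is thus at least $1/5$ with
probability at least $1/4$. So more than $1/(2\mu)$ examples are necessary.

Part (ii) now follows from Lemma~\ref{lem:hamming}. For part (i), recall that
$\kappa(n,w)$ is a sum of two terms. Lemma~\ref{lem:nested}, with $F$ padded
by identity layers, gives the first term. If $w\ge\log^6n$,
Lemma~\ref{lem:hamming} gives the second, and we take the better of the two
bounds. If $w<\log^6n$, the second term is $O(\log\log n)$, while the first is
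always $\Omega(\log\log n)$. For part (iii), we have
$\kappa(n,w)=\Theta(\sqrt{\log n}+\log w)$, and we take the better of
Lemmas~\ref{lem:hamming} and~\ref{lem:simulate}. Here we use that the uniform
distribution is itself an $\alpha$-log-Lipschitz product distribution.
\end{proof}

\end{document}
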